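\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rl}{\mathcal{R}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{On disjunction convex hulls for polybasic polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\D\subset\R^{d+n}$ be the convex hull of a disjunction of $n+1$ polytopes in $\R^d$, modeled with $n$ indicator variables. For generalized cross polytopes, Qu and Lee described $\D$ first for $n=1$ and then, using spanning trees, for all $n$. We describe $\D$ completely, for all $n$ and $d$, whenever the input polytopes are \emph{polybasic}, meaning that each edge direction has at most two nonzero entries. Our description is again by trees, and we prove that it extends to no larger class. We make it explicit for boxes cut by one separable convex piecewise-linear constraint. For incomplete generalized cross polytopes, which include all axis-aligned simplices, we list the facets, count them for generic data, and characterize when big-M lifting suffices. Finally, for all $d\geq3$, we show that the worst-case number of rounds of MIR inequalities needed to reach $\D$ from the big-M relaxation is exactly $\lceil\log_2(n+1)\rceil$.
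\end{abstract}

\section{Introduction}

Given $n+1$ polytopes in $\R^d$, we seek linear inequalities that describe the convex hull $\D$ of their disjunction, where $n$ binary variables select the polytope (see \S\ref{sec:def}). Qu and Lee showed in \cite{QL25} that full optimal big-M lifting gives $\D$ when $d\leq 2$, and also when the polytopes have a common shape, as hyper-rectangles do. In \cite{QL26a} they described $\D$ for two generalized cross polytopes, where lifting can fall short. In \cite{QL26b} they treated any number of them.

These last two descriptions concern a single shape that is symmetric in every coordinate. They do not cover axis-aligned simplices, nor the trimmed cross polytopes used in the experiments of \cite{QL26a}. In \cite[\S6]{QL26a}, Qu and Lee propose extending their results to ``incomplete generalized cross polytopes'', and they ask whether the non-lifting facets are mixed-integer rounding (MIR) inequalities. To our knowledge, both problems have remained open, and we settle both. The property behind the descriptions turns out to be that every edge of a cross polytope moves at most two coordinates.

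\medskip\noindent{\bf Organization and Contributions.}
In \S\ref{sec:def} we fix notation, and in \S\ref{sec:prior} we recall the results that we improve on. In \S\ref{sec:general}, we describe $\D$ for arbitrary polybasic polytopes (Theorem~\ref{thm:main}) and show that this is the exact range of the description (Theorem~\ref{thm:max}). This one class contains the cases $d\le2$, hyper-rectangles, and generalized cross polytopes. In \S\ref{sec:budget}, we reduce the facet test to sorting and connectivity for polytopes given by bounds and one separable constraint (Theorem~\ref{thm:budget}). In \S\ref{sec:inc}, we list the facets for incomplete generalized cross polytopes (Theorem~\ref{thm:list}) and determine when lifting suffices (Theorem~\ref{thm:lift}). In \S\ref{sec:mir}, we answer the MIR question (Theorem~\ref{thm:mir}). The answer is yes for $n=1$, and no in general for every $n\ge2$ and $d\ge3$. In \S\ref{sec:out}, we note what remains open. Appendix~\ref{app:lift} holds one deferred proof.

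\medskip\noindent{\bf Terminology and notation for polytopes.}
We follow \cite{Zie95}. A \emph{facet normal} of a full-dimensional polytope is an outward normal of one of its facets. The \emph{direction space} of a face is the span of the differences of its points; it is spanned by the directions of the edges of that face. We write $\e_i$ for a standard unit vector, with dimension given by the context. For $S\subset[d]:=\{1,\dots,d\}$, we write $\R^S$ for the span of $\{\e_i: i\in S\}$. Graphs have \emph{nodes} and \emph{arcs}.

\section{Definitions and an elementary result}\label{sec:def}

We use the model of \cite{QL25}. Let $N:=\{1,\dots,n\}$ and $N_0:=N\cup\{0\}$. The input polytopes $\Po_k:=\{x\in\R^d: A^kx\le b^k\}$, $k\in N_0$, are full dimensional, and their systems are irredundant. With $\e_0:=0\in\R^n$, put
\[
\bar\Po_k:=\Po_k\times\{\e_k\},\qquad \D:=\conv\bigcup_{k\in N_0}\bar\Po_k .
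\]
We write points of $\R^{d+n}$ as $(x,z)$, and we abbreviate $z_0:=1-\sum_{k\in N}z_k$. The polytope $\D$ is full dimensional, and the inequalities $z_k\ge0$, $k\in N_0$, describe facets \cite[Theorems 2, 4, 5]{QL25}. The other facets are \emph{vertical}.

For $\alpha\neq0$, let $h_k(\alpha):=\max\{\alpha^\top x:x\in\Po_k\}$. Let $\Po_k(\alpha)$ be the face attaining this maximum, and let $V_k(\alpha)\subset\alpha^\perp$ be its direction space. The inequality
\begin{equation}\tag{$F(\alpha)$}
\alpha^\top x\le\sum_{k\in N_0}h_k(\alpha)z_k
\end{equation}
is valid for $\D$. If $\alpha$ is a facet normal of some $\Po_k$, then $F(\alpha)$ is a \emph{full optimal big-M lifting inequality}. We say that \emph{lifting suffices} if every vertical facet arises in this way.

The next fact is part of the Cayley trick; see \cite{HRS00} and \cite[Proposition 3.1]{QL26c}.

\begin{proposition}\label{prop:cayley}
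The face described by $F(\alpha)$ has dimension $n+\dim\sum_kV_k(\alpha)$. The vertical facets of $\D$ are described by exactly those $F(\alpha)$ with $\sum_kV_k(\alpha)=\alpha^\perp$, that is, with $\alpha$ a facet normal of $\Po_0+\dots+\Po_n$.
\end{proposition}

\begin{proof}
The face is the convex hull of the sets $\Po_k(\alpha)\times\{\e_k\}$. The $\e_k$ are affinely independent, which gives the dimension. A facet that misses $\bar\Po_k$ lies in the hyperplane $z_k=0$, so a vertical facet meets every $\bar\Po_k$. Writing its inequality as $\alpha^\top x\le\sum_{k\in N_0}\mu_kz_k$, we get $\mu_k=h_k(\alpha)$ for all $k$, and hence also $\alpha\ne0$. Finally, the face of $\sum_k\Po_k$ that maximizes $\alpha^\top x$ is $\sum_k\Po_k(\alpha)$.
\end{proof}

Our facet criteria all test whether $\sum_kV_k(\alpha)=\alpha^\perp$. So they are unaffected by translating the input polytopes. They also identify the facet normals of the sum of any nonempty subfamily, including a single polytope.

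\section{Prior Results}\label{sec:prior}

A \emph{generalized cross polytope} has the form $\Po_k=\{x:\sum_ia^k_i|x_i|\le1\}$, with $a^k\in\R^d_{++}$. For a pair $k\neq l$ and $j\in[d]$, define the componentwise minimum
\[
\alpha^{k,l}(j):=\min\{a^k,\ (a^k_j/a^l_j)\,a^l\}.
\]
The inequalities $F(\alpha)$ with $|\alpha|=\alpha^{k,l}(j)$ are the \emph{pairwise inequalities}.

\begin{theorem}[{\cite[Theorems 12--14]{QL26a}}]\label{thm:old1}
For two generalized cross polytopes, the vertical facets are exactly those described by the pairwise inequalities. Lifting suffices if and only if the ratios $a^0_j/a^1_j$ take at most two values.
\end{theorem}

\begin{theorem}[{\cite[Theorems 6, 12, 25]{QL26b}}]\label{thm:old2}
For $n+1$ generalized cross polytopes, $F(\alpha)$ describes a facet if and only if the bipartite graph on $N_0\sqcup[d]$ with arcs $\{(k,i):|\alpha_i|/a^k_i=h_k(\alpha)\}$ is connected. There are at most $2^d\binom{n+d-1}{n}$ vertical facets, with equality for generic data.
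\end{theorem}

In Theorem~\ref{thm:old2}, a facet normal is recovered by multiplying ratios of input coefficients along a spanning tree. This is the feature that we extend. For other uses of the Cayley embedding in formulations, see \cite{Vie19}.

\section{Polybasic polytopes}

Following Fujishige, Makino, Takabatake and Kashiwabara \cite{FMTK04}, we call a polytope \emph{polybasic} if each of its edges is parallel to a vector with at most two nonzero entries. Examples are polygons, hyper-rectangles, polymatroids, and all polytopes whose extreme points lie on the coordinate axes. The class is closed under translation, scaling of individual coordinates, Cartesian products, and Minkowski sums.

\subsection{The complete description}\label{sec:general}

Call $\alpha\ne0$ a \emph{tree normal} if there is a tree with node set $\supp\alpha$ having the following property. For each arc $ij$, the pair $(\alpha_i,\alpha_j)$ is a positive multiple of $(a_i,a_j)$, for some row $a$ of some $A^k$. In particular, every $\pm\e_i$ is a tree normal. A tree with at least one arc, together with a row for each arc, determines $\alpha$ up to positive scaling. So the tree normals give finitely many inequalities $F(\alpha)$.

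To pick out the facets, we associate a multigraph $\Gamma(\alpha)$ on $[d]$ with each $\alpha\neq0$. Let $A^k(\alpha)$ consist of the rows of $A^k$ whose inequalities are tight on all of $\Po_k(\alpha)$. For each $k\in N_0$, we do the following.
\begin{itemize}
\item If column $i$ of $A^k(\alpha)$ is zero, we \emph{mark} node $i$.
\item If columns $i<j$ are nonzero, and column $j$ is $g$ times column $i$, we add an arc $ij$. It has \emph{gain} $g$ from $i$ to $j$, and gain $1/g$ from $j$ to $i$.
\end{itemize}
A connected component is \emph{balanced} if it has no marked node and the gains around each of its cycles multiply to $1$. Two parallel arcs count as a cycle. Let $c(\alpha)$ be the number of balanced components.

\begin{theorem}\label{thm:main}
Let $n,d\geq 1$, and let $\Po_0,\dots,\Po_n$ be polybasic.
\begin{enumerate}
\item[(a)] The face described by $F(\alpha)$ has dimension $n+d-c(\alpha)$. It is a facet if and only if $c(\alpha)=1$, and then $\alpha$ is a tree normal.
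\item[(b)] The inequalities $F(\alpha)$ for the tree normals $\alpha$, together with $z_k\ge0$ for $k\in N_0$, describe $\D$. Keeping only the tree normals with $c(\alpha)=1$, up to positive scaling, gives the minimal description.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $V_k(\alpha)=\ker A^k(\alpha)$. This space is spanned by edge directions of $\Po_k$, and hence by kernel vectors with at most two nonzero entries. Such a vector involves either only zero columns or two nonzero parallel columns. So $V_k(\alpha)$ is spanned by the vectors $\e_i$ for the nodes that $k$ marks, and the vectors $\e_j-g\e_i$ for the arcs that $k$ adds. Therefore $W:=(\sum_kV_k(\alpha))^\perp$ is the solution set of
\[
w_i=0\ \text{ for each marked node $i$},\qquad w_j=gw_i\ \text{ for each arc of gain $g$ from $i$ to $j$}.
\]
We now make the usual rank computation for gain graphs (see \cite{Zas91}). On a component, a solution is determined by its value at one node, and it is zero either everywhere or nowhere. A nonzero solution exists on the component exactly when it is balanced. Thus $\dim W=c(\alpha)$, and Proposition~\ref{prop:cayley} gives the dimension of the face.

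Suppose that $c(\alpha)=1$. Because $0\ne\alpha\in W$, the node set of the balanced component is $\supp\alpha$. Take a spanning tree of this component, and consider a tree arc $ij$ of gain $g$, added by $k$. By linear-programming duality, $\alpha$ is a nonnegative combination of the rows of $A^k(\alpha)$. So one of these rows $a$ has $a_i\alpha_i>0$. We have $a_j=ga_i$ and $\alpha_j=g\alpha_i$, so $(\alpha_i,\alpha_j)$ is a positive multiple of $(a_i,a_j)$. This proves (a), and (b) follows from Proposition~\ref{prop:cayley}.
\end{proof}

For generalized cross polytopes, all facet normals have full support, and connectivity alone decides. Both features can fail here.

\begin{example}
In $\R^3$, let $\Po_0:=\conv\{\e_1,2\e_1,\e_2,\e_3\}$ and $\Po_1:=\conv\{\e_1,2\e_1,\e_2,2\e_3\}$. For $\alpha=-\e_1$, the optimal faces are the edges $[\e_2,\e_3]$ and $[\e_2,2\e_3]$. No node is marked, and node $1$ is isolated. There are two arcs from $2$ to $3$, with gains $1$ and $\frac12$, so the component $\{2,3\}$ is not balanced. Hence $x_1\ge0$ describes a facet of $\D$, although it describes a facet of neither input polytope. \hfill$\clubsuit$
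\end{example}

Next we show that the hypothesis of Theorem~\ref{thm:main} cannot be relaxed, even for one of two polytopes.

\begin{theorem}\label{thm:max}
If $\Po_0$ is not polybasic, then there is a generalized cross polytope $\Po_1$ for which $\D$ (with $n=1$) has a vertical facet $F(\alpha)$ such that $\alpha$ is not a tree normal. Thus the polybasic polytopes form the largest class that contains the generalized cross polytopes and for which tree normals always give all vertical facets.
\end{theorem}

\begin{proof}
Take an edge of $\Po_0$ whose direction $v$ has at least three nonzero entries; say $v_1\ne0$. The vectors $\alpha$ for which $\Po_0(\alpha)$ is this edge form a nonempty open subset of $v^\perp$. A nontrivial linear equation in at most two variables cannot hold on all of $v^\perp$. So we can choose such an $\alpha$ with no zero entry, and with
\begin{equation}\label{eq:avoid}
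a_j\alpha_1\ne a_1\alpha_j\quad\text{for all $j\ne1$ and all rows $a$ of $A^0$ with $(a_1,a_j)\neq0$.}
\end{equation}
Let
\[
\Po_1:=\Big\{x: 2|\alpha_1x_1|+\sum_{i\ge2}|\alpha_ix_i|\le1\Big\}.
\]
Then $\Po_1(\alpha)=\conv\{\e_i/\alpha_i:i\ge2\}$, so $V_1(\alpha)=\{x\in\alpha^\perp:x_1=0\}$. Together with $v$, this spans $\alpha^\perp$, and so $F(\alpha)$ describes a facet.

The rows of $A^1$ have $|a_1/a_j|=2|\alpha_1/\alpha_j|$, so they too satisfy \eqref{eq:avoid}. Hence no row is available for an arc at node $1$, and $\alpha$ is not a tree normal.
\end{proof}

\subsection{Bounds and one separable constraint}\label{sec:budget}

We define \emph{budget polytopes} by
\[
\Po_k:=\Big\{x\in\prod_{i\in[d]}B^k_i:\ \sum_{i\in[d]}f^k_i(x_i)\le1\Big\}.
\]
Here $B_i^k$ is a compact interval of positive length containing $0$, and $f^k_i:B^k_i\to\R_+$ is convex and piecewise linear, with $f^k_i(0)=0$. Up to translation, these are all of the full-dimensional polytopes given by bounds and one separable convex piecewise-linear constraint.

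Cut $B^k_i$ into \emph{pieces}, at $0$ and at the breakpoints of $f^k_i$. The \emph{cost} of a piece is its length times its absolute slope. We call $f^k_i$ \emph{flat} if it has a piece of slope $0$.

Fix $\alpha\ne0$, and let $J:=\supp\alpha$. For $i\in J$, a piece is \emph{useful} if $\alpha_ix_i\ge0$ on it. Its \emph{rate} is then $|\alpha_i|/|\text{slope}|\in(0,\infty]$. We call $k$ \emph{slack} if its useful pieces have total cost less than $1$. For each $k$, at most one $t$ satisfies
\begin{equation}\label{eq:crit}
(\text{total cost of useful pieces of rate}>t)\ <\ 1\ <\ (\text{total cost of useful pieces of rate}\ge t).
\end{equation}
Let $S_k\subset J$ be the set of coordinates having a useful piece of that rate $t$, with $S_k:=\varnothing$ if there is no such $t$.

\begin{theorem}\label{thm:budget}
Budget polytopes are polybasic. For $n+1$ of them, $F(\alpha)$ describes a facet of $\D$ if and only if both of the following hold:
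\begin{enumerate}
\item[(i)] the graph on $J$ that joins any two nodes lying in a common $S_k$ is connected;
\item[(ii)] some $k$ is slack, or for each $i\notin J$ some $f^k_i$ is flat.
\end{enumerate}
\end{theorem}

\begin{proof}
We compute $V_k(\alpha)$. Suppose that $k$ is slack. Then a maximizer of $\alpha^\top x$ puts each $x_i$, $i\in J$, at the best endpoint of $B^k_i$, and a positive budget remains for the other coordinates. So $V_k(\alpha)=\R^{[d]\setminus J}$.

Suppose that $k$ is not slack. Every maximizer has $\alpha_ix_i\ge0$ for all $i$, as otherwise resetting $x_i$ to $0$ improves it. Along each axis, the rates decrease strictly away from $0$. So optimizing over the coordinates in $J$ is a continuous knapsack problem on the useful pieces, whose optimal solutions fill the pieces in order of decreasing rate. Its value increases strictly with the budget on $[0,1]$. Hence $\Po_k(\alpha)$ is the product of the optimal set of this knapsack problem, with budget $1$, and the zero sets of the $f_i^k$, $i\notin J$.

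If no $t$ satisfies \eqref{eq:crit}, then the budget exactly fills all pieces down to some rate, and the optimal set is a point. Otherwise, the pieces of rate $t$ form a box in the coordinates $S_k$, and the other coordinates in $J$ are fixed. The optimal set is then the slice of this box by a level set of $\alpha^\top x$ through its relative interior. In both cases,
\[
V_k(\alpha)=(\alpha^\perp\cap\R^{S_k})\oplus\R^{\{i\notin J\,:\,f^k_i\text{ is flat}\}}.
\]

The space $\alpha^\perp\cap\R^{S_k}$ is spanned by the vectors $\e_i/\alpha_i-\e_j/\alpha_j$ with $i,j\in S_k$. Applying our formulas to an edge $\Po_k(\alpha)$ shows that $\Po_k$ is polybasic. Finally, $\alpha^\perp=(\alpha^\perp\cap\R^J)\oplus\R^{[d]\setminus J}$, and each $V_k(\alpha)$ splits accordingly. The first summand is spanned exactly when (i) holds, and the second exactly when (ii) holds.
\end{proof}

\begin{example}
The trimmed polytopes of \cite[\S5]{QL26a} are translates of
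\[
\Big\{x:\sum_ia^k_i|x_i|\le1,\ |x_{i_k}|\le 1/(2a^k_{i_k})\Big\}.
\]
The pieces on axis $i_k$ have cost $\frac12$, the other pieces have cost $1$, and no function is flat. So $k$ is slack exactly when $J=\{i_k\}$. The vertical facets for these instances are therefore given by the $F(\pm\e_{i_k})$, $k\in N_0$, and by the $F(\alpha)$ of full support that satisfy (i). \hfill$\clubsuit$
\end{example}

\subsection{Incomplete generalized cross polytopes}\label{sec:inc}

This term is not defined in \cite{QL26a}, beyond the requirement that it cover axis-aligned simplices. We take it to mean
\[
\Po_k:=\conv\{\sigma u^k_{i,\sigma}\e_i:\ i\in[d],\ \sigma=\pm1\},\qquad u^k_{i,\sigma}\ge0,\quad u^k_{i,1}+u^k_{i,-1}>0.
\]
So the two halves of an axis may differ in length, and one of them may be absent.

Fix a nonzero $s\in\{0,\pm1\}^d$. We let
\[
J:=\supp s,\quad u_{ki}:=u^k_{i,s_i}\ \ (i\in J),\quad I_k(s):=\{i\in J:u_{ki}>0\},\quad K:=\{k\in N_0:I_k(s)\ne\varnothing\}.
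\]
Let $H(s)$ be the bipartite graph on $K\sqcup J$ that joins each $k$ to $I_k(s)$. Call $s$ \emph{admissible} if $H(s)$ is connected and, in addition, $J=[d]$ or $K\ne N_0$.

If $\alpha$ has sign vector $s$, then $h_k(\alpha)=\max_{i\in J}u_{ki}|\alpha_i|$. For $k\in K$, let $E_k(\alpha)\subset I_k(s)$ be the set of maximizing $i$. Let $G(\alpha)$ be the spanning subgraph of $H(s)$ that joins each $k$ to $E_k(\alpha)$.

Each $\Po_k$ is a budget polytope, with one piece of cost $1$ on each half-axis that is present. No function is flat, and $k$ is slack exactly when $k\notin K$. For $k\in K$, we have $S_k=E_k(\alpha)$ if $|E_k(\alpha)|\ge2$, and $S_k=\varnothing$ otherwise. So Theorem~\ref{thm:budget} says that
\begin{equation}\label{eq:inc}
F(\alpha)\text{ describes a facet}\iff s\text{ is admissible and }G(\alpha)\text{ is connected}.
\end{equation}

We now generate these facets directly. Let $s$ be admissible, with $K\neq\varnothing$. A \emph{signature} of $s$ is an $m\in\mathbb Z_+^K$ with
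\begin{equation}\label{eq:sig}
\sum_{k\in K}m_k=|J|-1,\qquad\sum_{k\in L}m_k\le\Big|\bigcup_{k\in L}I_k(s)\Big|-1\quad\text{for all }\varnothing\ne L\subset K.
\end{equation}
Indexing by tree degrees is Balinski's idea for dual transportation polyhedra \cite{Bal84}, and the vectors \eqref{eq:sig} are Postnikov's draconian sequences \cite{Pos09}. For a signature $m$, consider
\begin{equation}\label{eq:lp}
\min\Big\{\sum_{k\in K}\Big(m_k+\frac1{|K|}\Big)p_k-\sum_{i\in J}q_i\ :\ p_k-q_i\ge\log u_{ki}\text{ for all arcs $(k,i)$ of }H(s)\Big\}.
\end{equation}
We will see that the optimum is unique, up to adding a constant to all variables. Let $F(m,s)$ be the inequality $F(\alpha)$ with $\alpha_i:=s_i\exp(q_i)$ for $i\in J$, and $\alpha_i:=0$ otherwise.

If $s$ is admissible and $K=\varnothing$, then $J$ is a single index $i$. In that case we give $s$ one (empty) signature, and $F(m,s)$ is $s_ix_i\le0$.

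Call the data \emph{generic} if, on every cycle of every $H(s)$, the two alternating sets of arcs have different products of the $u_{ki}$.

\begin{theorem}\label{thm:list}
For $n+1$ incomplete generalized cross polytopes, the following hold.
\begin{enumerate}
\item[(a)] Every admissible $s$ has a signature. The vertical facets of $\D$ are exactly those described by the $F(m,s)$, for admissible $s$ and signatures $m$ of $s$.
\item[(b)] For generic data, distinct pairs $(m,s)$ give distinct facets. The normal $\alpha$ of $F(m,s)$ then has $|E_k(\alpha)|=m_k+1$ for all $k\in K$.
\item[(c)] There are at most $2^d\binom{n+d-1}{n}$ vertical facets.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b), the case $K=\varnothing$ follows from \eqref{eq:inc}, so let $K\neq\varnothing$.

(a) The dual of \eqref{eq:lp} maximizes $\sum y_{ki}\log u_{ki}$ over $y\ge0$ on the arcs of $H(s)$, subject to
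\begin{equation}\label{eq:flow}
\sum_iy_{ki}=m_k+\frac1{|K|}\quad(k\in K),\qquad\sum_ky_{ki}=1\quad(i\in J).
\end{equation}
For $m\in\mathbb Z^K_+$, the supply--demand theorem shows that \eqref{eq:flow} is feasible exactly when \eqref{eq:sig} holds; here we use $0<|L|/|K|\le1$.

The support of any feasible $y$ covers all nodes. If a component of the support meets $K$ in $L$, then its supply $\sum_{k\in L}m_k+|L|/|K|$ equals its demand, an integer, so $L=K$. Thus the support is connected. By complementary slackness, all optimal $(p,q)$ are tight on one connected spanning subgraph. This gives the claimed uniqueness. It also shows that $\exp(p_k)=h_k(\alpha)$ and that $G(\alpha)$ is connected. By \eqref{eq:inc}, $F(m,s)$ describes a facet.

Next, let $T$ be any spanning tree of $H(s)$, and put $m_k:=\deg_T(k)-1$. For an arc $(k,i)$ of $T$, let $L_{ki}$ be the set of nodes of $K$ that stay connected to $k$ when this arc is deleted. Put $y_{ki}:=|L_{ki}|/|K|$ on $T$, and $y:=0$ elsewhere. For fixed $i$, the sets $L_{ki}$ partition $K$. For fixed $k$, the sets $K\setminus L_{ki}$ partition $K\setminus\{k\}$. So $y$ satisfies \eqref{eq:flow}, and $m$ is a signature.

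If $F(\alpha)$ describes a facet, we can choose $T$ inside $G(\alpha)$. Then $p_k:=\log h_k(\alpha)$ and $q_i:=\log|\alpha_i|$ are feasible for \eqref{eq:lp} and complementary to $y$. So $F(\alpha)$ is $F(m,s)$.

(b) On a cycle of $G(\alpha)$, both alternating products equal $\prod h_k(\alpha)/\prod|\alpha_i|$, taken over the nodes of the cycle. So for generic data, every $G(\alpha)$ is a forest. For the normal $\alpha$ of $F(m,s)$, it is a tree that supports a solution of \eqref{eq:flow}. Because $y_{ki}\le1$, we get $|E_k(\alpha)|\ge m_k+1$. Both sides sum to $|K|+|J|-1$, so equality holds. Hence $\alpha$ determines $m$ as well as $s$.

(c) If all $u^k_{i,\sigma}$ are positive, then the admissible $s$ are those in $\{\pm1\}^d$, and each has $\binom{n+d-1}{n}$ signatures. In general, replace each zero $u^k_{i,\sigma}$ by $\varepsilon$, and let $\varepsilon\downarrow0$. A full-dimensional limit of polytopes with at most $\nu$ facets has at most $\nu$ facets, as one sees by taking polars about an interior point and passing to convergent subsequences of extreme points. The number of non-vertical facets is $n+1$ throughout.
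\end{proof}

For two generalized cross polytopes, with the ratios $a^0_j/a^1_j$ in nondecreasing order, the signature $(j-1,d-j)$ gives the inequality $F(j,s)$ of \cite{QL26a}.

\begin{example}
Consider two axis-aligned simplices whose orientations agree in the first $c$ coordinates and are opposite in the rest. Let $\rho$ be the number of distinct ratios of their leg lengths in the first $c$ coordinates. We get $c$ facets with $K=\varnothing$, and $2^{d-c}-1$ facets for each of $K=\{0\}$ and $K=\{1\}$. For $K=\{0,1\}$, there are $2^{d-c}$ choices of signs, and $h_1(\alpha)/h_0(\alpha)$ must be one of the $\rho$ ratios, which then determines $\alpha$ up to scaling. The number of vertical facets is therefore
\[
2^{d-c}(\rho+2)+c-2.
\]
For $d=3$ and $c=\rho=0$, these are the $14$ facets found by computer in \cite[Proposition 9]{QL25}. \hfill$\clubsuit$
\end{example}

Pairwise inequalities need not describe $\D$ when $n>1$ \cite{QL26a}. Even so, pairs decide whether lifting suffices. A pairwise criterion of a similar kind, for sums of alcoved polytopes, is due to Early, K\"uhne and Monin \cite{EKM25}.

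\begin{theorem}[proof in Appendix~\ref{app:lift}]\label{thm:lift}
For $n+1$ incomplete generalized cross polytopes, lifting suffices if and only if every facet normal of every $\Po_k+\Po_l$ is a facet normal of some input polytope.
\end{theorem}

Combining this with Theorem~\ref{thm:old1} extends the lifting criterion of that theorem to all $n$.

\begin{corollary}
For $n+1$ generalized cross polytopes, lifting suffices if and only if every $\alpha^{k,l}(j)$ is proportional to one of $a^0,\dots,a^n$. This can be tested with $O(n^3d^2)$ arithmetic operations.
\end{corollary}

For instance, lifting does not suffice for $a^0=(2,3,4)$ and $a^1=(5,6,7)$, but it does once we add $a^2=(4,6,7)$.

\section{MIR inequalities}\label{sec:mir}

A \emph{formulation} is a polyhedron $\Rl\subset\R^{d+n}$ on which $z_k\ge0$, and whose slice at $z=\e_k$ is $\bar\Po_k$, for every $k\in N_0$. It is bounded and contains $\D$. For $L\subset N_0$, let $\Rl_L$ be its face on which $z_k=0$ for all $k\notin L$.

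We use MIR inequalities in their general form, which allows slack variables; see \cite{NW90}. Let $w$ be an affine function of $(x,z)$ that is nonnegative on $\Rl$. Suppose that $\pi^\top z-w\le b$ is valid for $\Rl$, where $\pi\in\mathbb Z^n$ and $b\notin\mathbb Z$. The associated \emph{MIR inequality} is
\[
\pi^\top z-\frac{w}{\lceil b\rceil-b}\le\lfloor b\rfloor.
\]
One \emph{round} adds all of these to $\Rl$, and we denote the result by $\Rl'$. The \emph{rank} of an inequality relative to $\Rl$ is the least number of rounds after which it is valid.

For $1\le r\le n+1$, let $\Ll_r$ be the formulation given by $z_k\ge0$, $k\in N_0$, and by $F(\alpha)$ for all facet normals $\alpha$ of sums of at most $r$ input polytopes. So $\Ll_1$ is the optimal big-M relaxation. For generalized cross polytopes, $\Ll_2$ is the relaxation by pairwise inequalities.

\begin{theorem}\label{thm:mir}
Let $n\geq1$ and $1\le r\le n+1$.
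\begin{enumerate}
\item[(a)] For arbitrary input polytopes, $\lceil\log_2((n+1)/r)\rceil$ rounds take $\Ll_r$ to $\D$.
\item[(b)] For generic generalized cross polytopes and $d\ge2$, the rank of $F(m,s)$ relative to $\Ll_r$ is at least $\log_2(|\supp m|/r)$. So if $d\ge n+2$, then every generic instance attains the bound in (a).
\item[(c)] For every $d\ge3$, there are generalized cross polytopes for which a pairwise inequality has rank exactly $\lceil\log_2(n+1)\rceil$ relative to $\Ll_1$.
\end{enumerate}
\end{theorem}

Part (a) follows the idea of Balas's sequential convexification of facial disjunctions \cite{Bal18}; the main content is in (b) and (c). A logarithmic lower bound in a different setting, that of intersection cuts, appears in \cite{Dey11}. We begin with a lemma. Its first part specializes the known equivalence of MIR inequalities and split cuts \cite{NW90}.

Fix $Q\subset N_0$, points $x^k\in\Po_k$ for $k\in Q$, and $v\in\R^d$. For nonempty $C\subset Q$, let $\xi_C$ be the average of the points $(x^k,\e_k)$, $k\in C$. Call $C$ \emph{loose} in $\Rl$ if $\xi_C+\varepsilon(v,0)\in\Rl$ for some $\varepsilon>0$.

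\begin{lemma}\label{lem:round}
Let $\Rl$ be a formulation, and let $r\ge1$ be an integer.
\begin{enumerate}
\item[(i)] $\Rl'=\bigcap_{L\subset N_0}\conv(\Rl_L\cup\Rl_{N_0\setminus L})$. In particular, $\Rl'$ is a formulation.
\item[(ii)] If $\Rl_C\subset\D$ whenever $|C|\le r$, then $\Rl'_C\subset\D$ whenever $|C|\le2r$.
\item[(iii)] If all $C\subset Q$ with $|C|>r$ are loose in $\Rl$, then all $C\subset Q$ with $|C|>2r$ are loose in $\Rl'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) An MIR inequality holds on the part of $\Rl$ with $\pi^\top z\le\lfloor b\rfloor$, because $w\ge0$. It holds on the part with $\pi^\top z\ge\lceil b\rceil$, because $w\ge\pi^\top z-b$. With $L:=\{k:\pi^\top\e_k\le\lfloor b\rfloor\}$, these parts contain $\Rl_L$ and $\Rl_{N_0\setminus L}$, respectively. This gives ``$\supset$''.

Conversely, let $g\le0$ be an affine inequality that is valid for both $\Rl_L$ and $\Rl_{N_0\setminus L}$. We may assume that $0\notin L$, and we put $y:=\sum_{k\in L}z_k$. For large $\mu>0$, both $g\le\mu y$ and $g\le\mu(1-y)$ hold at every extreme point of $\Rl$, and hence on $\Rl$. So $w:=(\mu y-g)/(2\mu)$ satisfies $w\ge0$ and $y-w\le\frac12$ on $\Rl$. The associated MIR inequality is $y-2w\le0$, which is $g\le0$.

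(ii) Split $C$ into parts $L$ and $C\setminus L$, each of size at most $r$. By (i), a point of $\Rl'_C$ is a convex combination of points of $\Rl_L$ and $\Rl_{N_0\setminus L}$. Those with positive weight have $z_k=0$ for $k\notin C$. So they lie in $\Rl_L\cup\Rl_{C\setminus L}\subset\D$.

(iii) Let $|C|>2r$, and fix $L$. By symmetry, assume that $|C\cap L|>r$. With $\lambda:=|C\cap L|/|C|$, we have
\[
\xi_C+\lambda\varepsilon(v,0)=\lambda\big(\xi_{C\cap L}+\varepsilon(v,0)\big)+(1-\lambda)\,\xi_{C\setminus L},
\]
where the last term is absent if $C\subset L$. For all small $\varepsilon>0$, the two points on the right lie in $\Rl_L$ and $\Rl_{N_0\setminus L}$, respectively. There are finitely many $L$, so (i) shows that $C$ is loose in $\Rl'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mir}]
(a) Proposition~\ref{prop:cayley}, applied to subfamilies, gives $(\Ll_r)_C\subset\D$ for $|C|\le r$. Now apply Lemma~\ref{lem:round}(ii) repeatedly.

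(b) Let $\alpha$ be the normal of $F(m,s)$, and take $Q:=\supp m$ and $v:=\alpha$. By Theorem~\ref{thm:list}(b), for each $k\in Q$ we can choose an $x^k\in\Po_k(\alpha)$ that is not an extreme point of $\Po_k$.

Let $\gamma$ be a facet normal of $\sum_{k\in L}\Po_k$, where $|L|\le r$. By \eqref{eq:inc}, the subgraph of $G(\gamma)$ on $L\sqcup[d]$ is connected. Because $G(\gamma)$ is a forest, each $k\notin L$ has degree one, and so $\Po_k(\gamma)$ is an extreme point. Every $C\subset Q$ with $|C|>r$ contains such a $k$, and for it $\gamma^\top x^k<h_k(\gamma)$. So $F(\gamma)$ is strict at $\xi_C$. This holds for all of the finitely many $F(\gamma)$ defining $\Ll_r$, so $C$ is loose in $\Ll_r$.

By Lemma~\ref{lem:round}(iii), $Q$ is still loose after $t$ rounds if $2^tr<|Q|$. But $\xi_Q+\varepsilon(\alpha,0)$ violates $F(\alpha)$, which proves the bound. If $d\ge n+2$, then some signature has all $n+1$ entries positive.

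(c) For $k\in N_0$, let
\[
a^k:=(1,\ k+1,\ n+1-k,\ 1,\dots,1).
\]
Then $\alpha^{0,n}(1)$ is the all-ones vector, and it gives the pairwise inequality $\sum_ix_i\le1$. Take $Q:=N_0$, $v:=\e_1$, and $x^k:=\e_1$ for all $k$.

Each $F(\gamma)$ defining $\Ll_1$ has $|\gamma|=a^l$ for some $l$. For $k\ne l$, either $a^l_2>a^k_2$ or $a^l_3>a^k_3$, so $h_k(\gamma)>1\ge\gamma^\top x^k$. Hence every $C$ with $|C|>1$ is loose in $\Ll_1$. If $2^t<n+1$, then by Lemma~\ref{lem:round}(iii), a point with $x=(1+\varepsilon)\e_1$ survives $t$ rounds. It violates $\sum_ix_i\le1$. Part (a) gives the matching upper bound.
\end{proof}

For $n=1$, the proof of Lemma~\ref{lem:round}(i) exhibits every facet-describing inequality as an MIR inequality of $\Ll_1$. For $n\ge2$, part (c) shows that even a pairwise inequality can fail to be one. For generic generalized cross polytopes, part (b) shows that every vertical facet that is not pairwise fails to be one. The inclusion ``$\supset$'' in Lemma~\ref{lem:round}(i) uses only validity on both sides of a split, so the lower bounds hold for all split cuts.

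\section{Outlook}\label{sec:out}

Three matters remain open here.
(i) The description in Theorem~\ref{thm:main} can be exponentially long, so a combinatorial separation algorithm for general polybasic polytopes would be useful; \cite{QL26b} gives a polynomial-time algorithm for generalized cross polytopes.
(ii) Proposition~\ref{prop:cayley} gives $\Ll_r=\D$ when $d\le r+1$. For $r\ge2$ and $r+2\le d\le n+1$, we have not determined the worst-case rank relative to $\Ll_r$.
(iii) We have run no computational experiments. The trimmed instances of \cite{QL26a} would be a natural test for Theorem~\ref{thm:budget}.

\appendix

\section{Proof of Theorem~\ref{thm:lift}}\label{app:lift}

\begin{proof}
$(\Rightarrow)$: A facet normal $\alpha$ of $\Po_k+\Po_l$ has $V_k(\alpha)+V_l(\alpha)=\alpha^\perp$. So $F(\alpha)$ describes a vertical facet of $\D$, which by assumption comes from lifting.

$(\Leftarrow)$: Let $F(\alpha)$ describe a vertical facet, and let $s$ be the sign vector of $\alpha$. We show that $\alpha$ is a facet normal of an input polytope. If $d\le2$, then $\dim\alpha^\perp\le1$, so a single $V_k(\alpha)$ equals $\alpha^\perp$. So let $d\ge3$.

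By \eqref{eq:inc} applied to one polytope, the facet normals $\gamma$ of $\Po_p$ are of two kinds. Either $\gamma$ points along a half-axis that is absent from $\Po_p$, or $\gamma$ has full support and $E_p(\gamma)=[d]$.

\smallskip\noindent\underline{Case $J\ne[d]$}:
Because $s$ is admissible, some $k$ has $I_k(s)=\varnothing$. Suppose that $|J|\ge2$. Because $H(s)$ is connected, some $I_l(s)$ contains two indices $i,j$. By \eqref{eq:inc}, the vector $s_i\e_i/u_{li}+s_j\e_j/u_{lj}$ is a facet normal of $\Po_k+\Po_l$. Its support has size $2$, so it is of neither kind, contradicting the hypothesis. Hence $|J|=1$, and $\alpha$ is a facet normal of $\Po_k$.

\smallskip\noindent\underline{Case $J=[d]$}:
First we show that some $I_k(s)$ equals $[d]$. Choose $k$ with $|I_k(s)|$ maximum, and suppose that $I_k(s)\ne[d]$. Because $H(s)$ is connected, some $I_l(s)$ meets both $I_k(s)$ and its complement. Form $s'$ from $s$ by reversing the signs outside $I_k(s)\cup I_l(s)$. The reversed half-axes are present in both polytopes, so $s'$ is admissible for the pair $\Po_k,\Po_l$. By Theorem~\ref{thm:list}(a), the sum $\Po_k+\Po_l$ has a facet normal with sign vector $s'$. By hypothesis, this is a facet normal of some $\Po_p$, so $I_p(s')=[d]$. Then $I_p(s)\supset I_k(s)\cup I_l(s)$, contradicting the choice of $k$.

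Now, among the $k$ with $I_k(s)=[d]$, choose one with $|E_k(\alpha)|$ maximum. If $E_k(\alpha)=[d]$, then $\alpha$ is a facet normal of $\Po_k$, and we are done. Otherwise, because $G(\alpha)$ is connected, some $E_l(\alpha)$ meets both $E_k(\alpha)$ and its complement. Define
\[
\gamma_i:=s_i\min\Big\{\frac{h_k(\alpha)}{u_{ki}},\ \frac{h_l(\alpha)}{u_{li}}\Big\},\qquad i\in[d].
\]
Here the second fraction is $+\infty$ when $u_{li}=0$, and the first is always finite. We have
\begin{equation}\label{eq:dom}
|\alpha_i|\le|\gamma_i|,\quad\text{with equality exactly for } i\in E_k(\alpha)\cup E_l(\alpha).
\end{equation}
It follows that $h_k(\gamma)=h_k(\alpha)$ and $h_l(\gamma)=h_l(\alpha)$. So $E_k(\gamma)\cup E_l(\gamma)=[d]$, and $E_k(\gamma)\cap E_l(\gamma)\supset E_k(\alpha)\cap E_l(\alpha)\ne\varnothing$. By \eqref{eq:inc}, $\gamma$ is a facet normal of $\Po_k+\Po_l$, and hence of some $\Po_p$.

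This means that $u_{pi}|\gamma_i|$ is a positive constant, independent of $i$. So $I_p(s)=[d]$, and $E_p(\alpha)$ is the set of $i$ that maximize $|\alpha_i|/|\gamma_i|$. By \eqref{eq:dom}, $E_p(\alpha)=E_k(\alpha)\cup E_l(\alpha)$, contradicting the choice of $k$.
\end{proof}

\end{document}
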